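# Confidence Intervals for the Reciprocal of the Density Quantile Function from Many Samples with Unknown Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $r$ samples of size $n$ come from one distribution shifted by $r$ unknown constants. We consider confidence intervals for the reciprocal of the density at a quantile which keep their level over all bounded densities that are bounded away from zero and $s$-Hölder near that quantile. Here $s\ge1$, and the bounds defining the class are known and sufficiently wide. The shortest worst-case expected length over the $\beta$-Hölder densities, $\beta\ge s$, is determined up to constant factors for all $r$ and $n$. For $r\asymp n^a$, an interval can adapt fully to a smoothness $\beta>s$ if and only if $a>2\beta+3\beta/(2s)-5/2$. With a single sample no adaptation is possible. For fixed $n\ge3$ the parameter is not identifiable over the class. Nevertheless, an interval valid over the whole class has expected length $O(r^{-s/(4s+3)})$ at normal, logistic and similar populations, and this order is optimal at the normal.

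## 1. INTRODUCTION

The asymptotic standard error of a sample $p$th quantile is proportional to $\theta=1/f(F^{-1}(p))$. Inference based on quantiles therefore calls for an estimate of $\theta$ and a statement of its accuracy. Babu and Rao [1] estimated $\theta$ from a fixed number of samples that differ only in location, and showed that the one-sample rate of convergence is retained. Here the number of samples is arbitrary, and we ask how small an error bound the data can guarantee.

We observe
$$X_{ij}=\mu_i+e_{ij},\qquad i=1,\dots,r,\quad j=1,\dots,n,\tag{1.1}$$
where the $\mu_i$ are unknown constants and the $e_{ij}$ are i.i.d. with d.f. $F$ and density $f$. Fix $p\in(0,1)$ and put $Q=F^{-1}$, $\xi=Q(p)$ and $\theta(F)=1/f(\xi)$.

Fix $L>1$. For $\beta\ge1$, let $\mathcal F_\beta$ be the class of $F$ with $f\le L$ everywhere that satisfy the following conditions on $[\xi-1,\xi+1]$:

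- $f\ge1/L$;
- the derivatives of $f$ up to order $j=\lceil\beta\rceil-1$ exist and are bounded by $L$;
- $|f^{(j)}(x)-f^{(j)}(y)|\le L|x-y|^{\beta-j}$ for $|x-y|\le1$.

These classes decrease as $\beta$ increases. No moments are assumed. Fix $0<\alpha<1/2$ and $s\ge1$. An interval $J$ is called *$s$-honest* if
$$P_{F,\mu}(\theta(F)\in J)\ge1-\alpha\quad\text{for all }F\in\mathcal F_s,\ \mu\in\mathbb R^r.$$

For a density at a point and a single sample, Low [16] proved that an honest interval cannot be of smaller order at a very smooth density than in the worst case. We show that the same is true in (1.1) for $r\le n^{2s-1}$, and that it fails when $r$ is a larger power of $n$. Put
$$\lambda_\beta=\log(e+rn^{1/2-\beta}),\qquad h_\beta=(rn)^{-1/(2\beta+1)}+(n\lambda_\beta)^{-1/2}+n^{-1},\tag{1.2}$$
$$\ell_s=(rn^{5/2})^{-1/(4s+3)},\qquad t_s=(rn)^{-1/(2s+1)}+\min(h_s,\ell_s).\tag{1.3}$$

Suppose that $L$ is large enough. Theorem 1 states that the best worst-case expected length over $\mathcal F_\beta$ of an $s$-honest interval is of order
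$$h_\beta^\beta+t_s^s .$$
One interval attains this for all $\beta\ge s$ in any given bounded range. Theorem 2 states that the best length at the normal population is of order $t_s^s$ for all $r\ge1$ and $n\ge3$. The orders are as follows.

| Number of samples | Worst case over $\mathcal F_s$ | At the normal population |
|---|---|---|
| $r\asymp n^a$, $0\le a\le s-\frac12$ | $(rn)^{-s/(2s+1)}$ | $(rn)^{-s/(2s+1)}$ |
| $r\asymp n^a$, $s-\frac12<a\le2s-1$ | $(n\log n)^{-s/2}$ | $(n\log n)^{-s/2}$ |
| $r\asymp n^a$, $a>2s-1$ | $(n\log n)^{-s/2}$ | $(rn^{5/2})^{-s/(4s+3)}$ |
| $r\to\infty$, $n\ge3$ fixed | $1$ | $r^{-s/(4s+3)}$ |

The following picture motivates the construction. Each $\mu_i$ can be located only to within about $n^{-1/2}$. A ripple in $f$ of much shorter wavelength is then almost indistinguishable from its negative, which is the same ripple moved by half a period. Its contribution to $\theta$ cannot be estimated, and it remains as a bias. Its *square*, however, shows up in the differences between observations of one sample, and these do not involve $\mu_i$. With enough samples, an upper bound for the bias can thus be estimated more accurately than $\theta$ itself.

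We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ depending only on $p,\alpha,L$ and the smoothness indices, and $x\asymp y$ if also $y\lesssim x$. Since $f(\xi)\in[1/L,L]$, it is enough to construct intervals for $f(\xi)$, intersect them with $[1/L,L]$ and invert. All our statistics are unchanged when a sample is translated, so we take $\mu=0$ in proving the upper bounds. The lower bounds are proved in the Appendix. Related work is discussed in the Notes of Section 3.

## 2. THE MAIN THEOREM

In this section $k>s$ is a fixed integer. In the lemmas $F\in\mathcal F_1$ and $n\ge n_0$, where the constant $n_0$ is increased as needed.

Take four disjoint blocks of size $m=\lfloor n/4\rfloor\ge n/5$ from each sample. In a given sample, let $M$ be the $\lceil mp\rceil$th order statistic of the first block. Let $N$ and $N'$ be the numbers of observations not exceeding $M$ in the second and third blocks. The variable $U=F(M)$ has a beta density $B$, and $\min(|M-\xi|,1)\le L|U-p|$. Hence
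$$E\min(|M-\xi|^2,1)\lesssim n^{-1},\qquad P(|M-\xi|>1/8)\lesssim n^{-2}.\tag{2.1}$$

The first lemma provides weights that concentrate $M$ near $\xi$ on a scale finer than $n^{-1/2}$.

**LEMMA 1.** *There is $c_0>0$ such that, for $10/n\le b\le c_0n^{-1/2}$, there are statistics $w=w(N)$, $w^+=w^+(N,N')$ and functions $K,K^+$, none depending on $F$, with*
$$E\,wG(M)=\int K(y)G(Q(p+by))\,dy,\qquad E\,w^+G(M)=\int K^+(y)G(Q(p+by))\,dy$$
*for every bounded measurable $G$. The functions $K,K^+$ vanish unless $0<p+by<1$, and*

(a) $|K(y)|+|K^+(y)|\lesssim(1+|y|)^{-6k-1}$;

(b) $\int K=1$, *and* $\int y^jK(y)\,dy=0$ *for* $1\le j<k$;

(c) $K^+\ge0$ *and* $\int_{-1}^1K^+\gtrsim1$;

(d) $|w|+|w^+|\lesssim\exp\{10/(nb^2)\}$.

*Proof.* Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(-t)=\overline{\chi(t)}$. Define the real statistic
$$S_\chi(N)=\frac1{2\pi}\int\chi(t)\Big(1+\frac{i(1-p)t}{mb}\Big)^N\Big(1-\frac{ipt}{mb}\Big)^{m-N}dt.$$
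Then $|S_\chi|\lesssim\exp\{1/(2mb^2)\}$. Given $U$, the counts $N,N'$ are independent binomial $(m,U)$ variables, so
$$E(S_\chi(N)\mid U=p+by)=P_\chi(y):=\frac1{2\pi}\int\chi(t)(1+ity/m)^m\,dt.$$
Integrating by parts $6k+1$ times gives $|P_\chi(y)|\lesssim(1+|y|)^{-6k-1}e^{y^2/m}$.

The mode $u_0$ of $B$ is $p+O(1/m)$, and $B(u)/B(u_0)=\exp\{-(m-1)\mathrm{KL}(u_0,u)\}$, where KL is the Kullback–Leibler divergence of two Bernoulli laws. Put $R(x)=B(p+x)/B(p)$. By Pinsker's inequality $R(x)\lesssim e^{-mx^2}$. Also $B(p)\asymp\sqrt m$, and $R(x)\to1$ when $m\to\infty$ and $mx^2\to0$. Since $mb\ge2$,
$$R(by)\{|P_\chi(y)|+P_\chi(y)^2\}\lesssim(1+|y|)^{-6k-1}.\tag{2.2}$$

Let $\chi_0$ be real, even and equal to $1$ near $0$, and let $\chi_l(t)=(-it)^l\chi_0(t)/l!$. The function $\check\chi_l(y)=(2\pi)^{-1}\int\chi_l(t)e^{ity}dt$ has $j$th moment $\delta_{jl}$. As $m\to\infty$ and $mb^2\to0$, we have $R(by)P_{\chi_l}(y)\to\check\chi_l(y)$. By (2.2) and dominated convergence, the matrix
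$$\Big(\int y^jR(by)P_{\chi_l}(y)\,dy\Big)_{0\le j,l<k}$$
tends to the identity, and $\int_{-1}^1R(by)P_{\chi_0}(y)^2dy$ tends to a positive limit.

So if $c_0$ is small and $n_0$ is large, some combination $\chi$ of $\chi_0,\dots,\chi_{k-1}$ with bounded real coefficients makes $K(y)=R(by)P_\chi(y)$ satisfy (b). Take
$$w=\frac{S_\chi(N)}{bB(p)},\qquad w^+=\frac{S_{\chi_0}(N)S_{\chi_0}(N')}{bB(p)},\qquad K^+(y)=R(by)P_{\chi_0}(y)^2.$$
Both weights are $\lesssim(mb^2)^{-1/2}\exp\{1/(mb^2)\}$, which gives (d). ∎

For any $b\ge10/n$, the *weights for $b$* will mean those of Lemma 1 for $\bar b=\min(b,c_0n^{-1/2})$. They still satisfy (d).

Fix a smooth kernel $\kappa^0$ supported in $[-\frac12,\frac12]$, with integral one and vanishing moments of orders $1,\dots,k-1$. For a kernel $G$ write $G_\ell(x)=G(x/\ell)/\ell$. Put
$$\kappa=\kappa^0*\kappa^0,\qquad \psi=\kappa^0_{1/2}-\kappa^0,\qquad \tilde\psi=\kappa^0_{1/2}+\kappa^0,$$
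$$f_{[\ell]}=\kappa_\ell*f,\qquad d_\ell=\psi_\ell*f,\qquad D_\ell(x)=\Big(\frac1\ell\int_{x-\ell}^{x+\ell}d_\ell^2\Big)^{1/2}.$$
We have $f_{[\ell/2]}-f_{[\ell]}=\tilde\psi_\ell*d_\ell$. By the Cauchy–Schwarz inequality,
$$|(f_{[\ell/2]}-f_{[\ell]})^{(j)}(x)|\lesssim\ell^{-j}D_\ell(x),\qquad0\le j\le k.\tag{2.3}$$
Also $|d_\ell|\lesssim1$ everywhere. Since $\psi$ annihilates polynomials of degree less than $k$,
$$|d_\ell(x)|\lesssim\ell^\beta\quad\text{if }F\in\mathcal F_\beta,\ \beta<k,\ \ell\le\tfrac18,\ |x-\xi|\le\tfrac58.\tag{2.4}$$

Given a bandwidth $h$, sums over $\ell$ run over the *scales* $\ell=2^jh\le1/8$, $j\in\mathbb Z$. We write $\pi_\ell=\min\{1,(h/\ell)^k\}$.

**LEMMA 2.** *Let $h\ge10/n$ be smaller than a suitable constant, and let $w$ be the weight for $h$. Suppose that $D_\ell(x)\le\gamma_\ell(1+|x-\xi|/h)$ for all scales $\ell$ and all $|x-\xi|\le1/8$. Then*
$$|E\,wf_{[h]}(M)-f(\xi)|\lesssim\Gamma:=h^k+\sum_\ell\pi_\ell\gamma_\ell.$$

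*Proof.* By (2.4) with $\beta=1$ we may assume $\gamma_\ell\lesssim\ell$. Then $\sum\gamma_\ell\lesssim1$ and $\Gamma\lesssim1$. Let $|x-\xi|\le1/8$ and $\rho=1+|x-\xi|/h$. Summing (2.3) over $\ell\le h$ gives
$$|f(x)-f_{[h]}(x)|\lesssim\Gamma\rho.\tag{2.5}$$
Summing over $\ell>h$ and using Hölder's inequality gives, for $1\le j\le k$,
$$h^j|f_{[h]}^{(j)}(x)|\lesssim\Big(h^j+\sum_{\ell>h}(h/\ell)^j\gamma_\ell\Big)\rho\lesssim\Gamma^{j/k}\rho.\tag{2.6}$$

On this range of $x$, the function $f_{[h]}$ is Lipschitz and at least $1/(2L)$. So $x\mapsto p+\int_\xi^xf_{[h]}$ has an inverse $\tilde Q(u)$ for $|u-p|\le1/(16L)$. Both $Q(u)$ and $\tilde Q(u)$ lie within $2L|u-p|$ of $\xi$. By (2.5),
$$|Q(u)-\tilde Q(u)|\le L|F(\tilde Q(u))-u|\lesssim\Gamma(1+|u-p|/h).\tag{2.7}$$

The $j$th derivative of $f_{[h]}\circ\tilde Q$ is obtained by applying $(1/f_{[h]})\,d/dx$ to $f_{[h]}$ $j$ times. It is a linear combination of negative powers of $f_{[h]}$ multiplied by products $\prod_lf_{[h]}^{(j_l)}$, where $j_l\ge1$ and $\sum j_l=j$. By (2.6) it is $\lesssim h^{-j}\Gamma^{j/k}(1+|u-p|/h)^j$.

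Put $b=\bar h\le h$. Taylor's formula and (2.7) give
$$f_{[h]}(Q(p+by))=\Pi(y)+O\big(\Gamma(1+|y|)^{2k}\big),\qquad|y|\le1/(16Lb),$$
where $\Pi$ is a polynomial of degree less than $k$ with bounded coefficients and $\Pi(0)=f_{[h]}(\xi)$. For larger $|y|$, the difference between the left side and $\Pi(y)$ is $O(|y|^k)$. By Lemma 1(a), the integral of this difference against $K$ over that region is $O(h^k)$. Lemma 1(a) and (b) now give $E\,wf_{[h]}(M)=f_{[h]}(\xi)+O(\Gamma)$, and (2.5) completes the proof. ∎

The next lemma shows that numbers $\gamma_\ell$ as in Lemma 2 can be estimated.

**LEMMA 3.** *Let $\ell\le1/8$ and $\max(\ell,10/n)\le b\le1$. There are a functional $a=a(F)\ge0$ and a statistic $\hat a\ge0$, computed from all $r$ samples, such that*

(i) $D_\ell(x)\lesssim a\,(1+|x-\xi|/b)$ *for* $|x-\xi|\le1/8$;

(ii) $a^2\lesssim(b/\ell)\big\{\sup_{|x-\xi|\le5/8}d_\ell(x)^2+n^{-3k}\sup_xd_\ell(x)^2\big\}$;

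(iii) $E(\hat a-a)^4\lesssim r^{-1}e^{20/(nb^2)}\,(b^2\ell^2+bn^{-2}\ell^{-3})$.

*Proof.* Let $W(x)=b^{-1}(1+|x|/b)^{-2}$, and let $w^+$ be the weight for $b$. In one sample, with fourth block $Y_1,\dots,Y_m$, put
$$H(y,y')=\int_{|x-M|\le1/2}W(x-M)\psi_\ell(x-y)\psi_\ell(x-y')\,dx,$$
$$\Xi=\frac1{m(m-1)}\sum_{j\ne j'}H(Y_j,Y_{j'}),\qquad Z=w^+\Xi.$$
Given the first three blocks, $\Xi$ has mean
$$v(M)=\int_{|x-M|\le1/2}W(x-M)d_\ell(x)^2dx\ge0.$$
Hence
$$EZ=\int K^+(y)\,v(Q(p+\bar by))\,dy\ge0.\tag{2.8}$$
Let $\bar Z$ be the average of $Z$ over the $r$ samples, and define
$$a^2=(b/\ell)EZ,\qquad\hat a^2=(b/\ell)\max(\bar Z,0).$$

For $|y|\le1$, the point $z=Q(p+\bar by)$ lies within $L\bar b\le1/8$ of $\xi$. If $|x-\xi|\le1/8$ and $|x'-x|\le\ell$, then $|x'-z|\le1/2$ and $W(x'-z)\gtrsim W(x-\xi)$. Thus $v(z)\gtrsim\ell D_\ell(x)^2W(x-\xi)$, and (i) follows from (2.8) and Lemma 1(c).

For (ii), split (2.8) at $|y|=1/(8L\bar b)$. In the inner region $|Q(p+\bar by)-\xi|\le1/8$. The integral of $K^+$ over the outer region is $\lesssim\bar b^{6k}\lesssim n^{-3k}$.

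For (iii), let $\Delta=\sup_{|x-M|\le1/2}|d_\ell(x)|$. Since $\ell\le b$,
$$|H(y,y')|\lesssim\ell^{-1}W(y-M)\,1\{|y-y'|\le\ell\},\qquad\Big|\int H(y,y')f(y')\,dy'\Big|\lesssim\Delta\,W(y-M).$$
As $f\le L$ and $\int W^2\lesssim1/b$, the variance formula for a $U$-statistic gives
$$E(\Xi^2\mid M)\lesssim\Delta^4+\frac{\Delta^2}{nb}+\frac1{n^2b\ell}\lesssim\Delta^4+\frac1{n^2b\ell}.$$
By (2.1) and (2.4), $E\Delta^4\lesssim\ell^4+n^{-2}$. So $EZ^2\lesssim e^{20/(nb^2)}\{\ell^4+(n^2b\ell)^{-1}\}$. Finally,
$$(\hat a-a)^4\le(\hat a^2-a^2)^2\le(b/\ell)^2(\bar Z-EZ)^2,$$
which proves (iii). ∎

**THEOREM 1.** *Let $1\le s<k$, with $k$ an integer, and let $r\ge1$, $n\ge2$.*

(i) *There is an $s$-honest interval $J$ such that, for every $\beta\in[s,k)$,*
$$\sup_{F\in\mathcal F_\beta}\sup_\mu E_{F,\mu}|J|\lesssim h_\beta^\beta+t_s^s.$$

(ii) *If $L\ge L_0(p,k)$, then every $s$-honest interval $J$ satisfies, for every $\beta\in[s,k)$,*
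$$\sup_{F\in\mathcal F_\beta}\sup_\mu E_{F,\mu}|J|\gtrsim h_\beta^\beta+t_s^s.$$

*The constants do not depend on $r$ or $n$.*

*Proof.* Part (ii) is proved in the Appendix. For (i), if $n<n_0$ take $J=[1/L,L]$, which suffices since $h_\beta\ge1/n$. Let $n\ge n_0$, $F\in\mathcal F_s$, $h=10h_s$ and $\lambda=\lambda_s$.

*The centre.* For the $i$th sample, let $T_i=m^{-1}\sum_j\kappa_h(M-Y_j)$, and let $w_i$ be its weight for $h$. With $\bar w$ the average of the $w_i$, put
$$\hat f=\frac1r\sum_{i=1}^r(1+w_i-\bar w)T_i.$$
Like the pooled estimate preferred in [1], this combines separate estimates with weights that add up to one. Here the weights are random.

Write $\zeta_i=T_i-f(\xi)$, with average $\bar\zeta$. By (2.1), $E\zeta_i^2\lesssim(nh)^{-1}+h^{2s}$. We have $Ew_i=1$ and
$$\hat f-f(\xi)=\frac1r\sum_iw_i\zeta_i+(1-\bar w)\bar\zeta.$$
The Cauchy–Schwarz inequality and Lemma 1(d) give
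$$E|\hat f-f(\xi)|\lesssim|E\,wf_{[h]}(M)-f(\xi)|+V,\qquad V^2=r^{-1}e^{\lambda/5}\{(nh)^{-1}+h^{2s}\}.\tag{2.9}$$

If $r\le n^{s-1/2}$, then $\lambda\le2$ and $V\lesssim h^s$. Otherwise $(n\lambda)^{-1/2}\le h\lesssim n^{-1/2}$ and $r\asymp e^\lambda n^{s-1/2}$, so that
$$V^2\lesssim\frac{e^{\lambda/2}}{r\sqrt n}\lesssim\min\{h^{2s},(rn)^{-1/2}\}.\tag{2.10}$$
By (2.4), Lemma 2 applies with $\gamma_\ell=C\ell^s$. In either case, therefore,
$$E|\hat f-f(\xi)|\lesssim h^s.\tag{2.11}$$

By Markov's inequality, $\hat f\pm Ch^s$ is $s$-honest for large $C$. If $r\le n^{2s-1}$, then $\ell_s\ge n^{-1/2}$ and hence $t_s\gtrsim h$. The same conclusion holds if $\ell_s\ge h$. In these two cases (i) is proved. From now on assume
$$r>n^{2s-1},\qquad\ell_s<h.\tag{2.12}$$
Then $\ell_s\lesssim t_s$, $h\lesssim n^{-1/2}$ and $\ell_s\le n^{-1/2}$. Consequently
$$\ell_s^{4s}=(rn^{5/2}\ell_s^3)^{-1}\ge(rn)^{-1}.\tag{2.13}$$

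*The radius.* Let $\mathcal S$ be the set of scales $\ell\ge\max(\ell_s,h^k)$. For $\ell\in\mathcal S$ put
$$q(\ell)=\log(e\ell/\ell_s),\qquad b_\ell=\max\{\ell,\ h,\ 10(nq(\ell))^{-1/2}\}.$$
Let $a_\ell,\hat a_\ell$ be given by Lemma 3 with $b=b_\ell$, and put
$$A=\sum_{\ell\in\mathcal S}\pi_\ell a_\ell,\qquad\hat A=\sum_{\ell\in\mathcal S}\pi_\ell\hat a_\ell,\qquad\tau=\ell_s^s+h^k.$$
By Lemma 3(i) and (2.4), Lemma 2 applies with $\gamma_\ell=Ca_\ell$ on $\mathcal S$ and $\gamma_\ell=C\ell^s$ at the finer scales. Together with (2.9), (2.10) and (2.13), this gives
$$E|\hat f-f(\xi)|\lesssim A+\tau.\tag{2.14}$$

If $\ell\le n^{-1/2}$, then $b_\ell\lesssim n^{-1/2}$ and $e^{20/(nb_\ell^2)}\lesssim\ell/\ell_s$. Lemma 3(iii) yields
$$E(\hat a_\ell-a_\ell)^4\lesssim\frac{\ell/\ell_s}{rn^{5/2}\ell^3}=\ell_s^{4s}(\ell_s/\ell)^2.$$
If $\ell>n^{-1/2}$, then $b_\ell\asymp\ell$, and the same lemma yields
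$$E(\hat a_\ell-a_\ell)^4\lesssim(rn)^{-1}(n\ell^2)^2\le\ell_s^{4s}(n\ell^2)^2.$$
In the second case $\pi_\ell\lesssim(n\ell^2)^{-1}$, because $k\ge2$. Summing two geometric series, we obtain
$$E|\hat A-A|\lesssim\ell_s^s\quad\text{uniformly over }\mathcal F_s.\tag{2.15}$$

By (2.11), (2.14), (2.15) and Markov's inequality, there is a constant $C_1$ such that the three inequalities
$$|\hat f-f(\xi)|\le C_1h^s,\qquad|\hat f-f(\xi)|\le C_1(A+\tau),\qquad A\le\hat A+C_1\tau$$
hold together with probability at least $1-\alpha$. Hence the interval
$$\hat f\pm C_1(1+C_1)\min(h^s,\hat A+\tau)\tag{2.16}$$
is $s$-honest.

*The length.* For $\beta=s$ the required bound is immediate. Let $F\in\mathcal F_\beta$ with $s<\beta<k$. Since $h\ge10(n\lambda)^{-1/2}$ and $q(h)\le q(\ell)\{1+\log_+(h/\ell)\}$,
$$b_\ell\lesssim\ell+h\{1+\lambda/q(h)\}^{1/2}\{1+\log_+(h/\ell)\}^{1/2}.$$
Use this in Lemma 3(ii), along with (2.4) and the bound $\ell\ge n^{-k}$ on $\mathcal S$. We get
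$$A\lesssim h^\beta\{1+\lambda/q(h)\}^{1/4}+h^k.$$

Let $\eta=(\beta-s)/\{2\beta(4s+3)\}$. If $q(h)\ge\eta\lambda$, the first term is $\lesssim h^\beta$. Otherwise $h\lesssim\ell_sr^\eta$, and as $\ell_s\le r^{-1/(4s+3)}$, that term is
$$\lesssim\ell_s^\beta r^{\eta\beta}\lambda^{1/4}\le\ell_s^sr^{-\eta\beta}\lambda^{1/4}\lesssim\ell_s^s.$$
By (2.15), the expected length of (2.16) is therefore
$$\lesssim h^\beta+\ell_s^s.\tag{2.17}$$
Since $h\le10h_\beta$ and $\ell_s\lesssim t_s$, this proves (i). ∎

Taking $s=\beta$ shows that $h_\beta^\beta$ is the best worst-case length when the smoothness is known to be $\beta$. The next result says when this knowledge is unnecessary.

**COROLLARY.** *Let $1\le s<\beta$, let $L$ be sufficiently large, and let $r\asymp n^a$ with $a\ge0$ and $n\to\infty$. There are $s$-honest intervals whose expected length is $O(h_\beta^\beta)$ uniformly over $\mathcal F_\beta$ and $\mu$ if and only if*
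$$a>2\beta+\frac{3\beta}{2s}-\frac52.$$

*Proof.* By Theorem 1 the condition is $t_s^s\lesssim h_\beta^\beta$. Up to logarithms, $h_\beta^\beta$ is $n^{-\min\{(a+1)\beta/(2\beta+1),\,\beta/2\}}$, and this minimum increases strictly with $\beta$. If $a\le2s-1$, then $t_s\asymp h_s$, so the condition fails.

If $a>2s-1$, then $\ell_s^s\ge(rn)^{-1/4}$ as in (2.13), and $t_s\asymp\ell_s$. The condition becomes $\ell_s^s\lesssim(n\lambda_\beta)^{-\beta/2}$. It holds if $s(a+5/2)/(4s+3)>\beta/2$, and fails under the reverse inequality. It also fails at equality, since then $\lambda_\beta\asymp\log n$. The resulting threshold exceeds $2s-1$. ∎

## 3. SMOOTH POPULATIONS AND SAMPLES OF FIXED SIZE

The term $n^{-1}$ in (1.2) comes from a failure of identifiability (Lemma A3). For fixed $n$, no honest interval can shrink at every $F$. We now show that one can shrink at a power rate at many familiar populations.

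Call $F$ *regular* if its density is a Schwartz function and the modulus of its characteristic function $\varphi_F$ is positive and nonincreasing on $[0,\infty)$. The normal, logistic and Gumbel distributions are regular. The symbol $\lesssim_F$ allows the constant to depend on $F$. Let $H_G$ be the d.f. of $(X_1-X_3,X_2-X_3)$ for three independent observations from $G$.

**LEMMA 4.** *Let $F$ be regular, let $\varepsilon>0$, and let $G$ have a density bounded by $L$. If $\sup|H_G-H_F|\le\eta\le1$, then some translate of $G$ satisfies $\sup|G-F|\le C\eta^{1/2-\varepsilon}$, where $C$ depends only on $F,\varepsilon,L$.*

*Proof.* We may take $\varepsilon$ and $\eta$ small. In this proof constants depend on $F,\varepsilon,L$. Write $\varphi=\varphi_F$ and $R=\eta^{-\varepsilon/5}$.

Since $F$ has all moments, $H_F$ puts mass $O(\eta)$ outside $[-R,R]^2$, and hence so does $H_G$. The characteristic function of $H_G$ is $\Phi_G(u,t)=\varphi_G(u)\varphi_G(t)\overline{\varphi_G(u+t)}$. Integration by parts on the square gives
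$$|\Phi_G(u,t)-\Phi_F(u,t)|\le\delta:=C\eta R^4,\qquad|u|,|t|\le R.$$
Taking $u=0$, we get $\big||\varphi_G|^2-|\varphi|^2\big|\le\delta$ on $[-R,R]$.

Choose $T>0$ with $|\varphi(1)||\varphi(T)|^2=2\delta$. For small $\eta$ we have $1\le T\le R$, because $\varphi$ decreases faster than any power. On $[0,T]$ the ratio $\varphi_G/\varphi$ does not vanish. Let $\vartheta$ be its continuous argument, with $\vartheta(0)=0$.

For $0\le u\le1$, $t\ge0$ and $u+t\le T$, we have $|\Phi_F(u,t)|\ge|\varphi(1)||\varphi(u+t)|^2\ge2\delta$. Thus $\Phi_G/\Phi_F$ stays within $1/2$ of $1$, and by continuity
$$|\vartheta(u)+\vartheta(t)-\vartheta(u+t)|\lesssim\delta/|\varphi(u+t)|^2.\tag{3.1}$$
Translate $G$ so that $\vartheta(1)=0$, and put $\vartheta^*=\max_{[0,1]}|\vartheta|$. For $t\le1/2$, (3.1) gives
$$|\vartheta(t)|\le\vartheta^*/2+C\delta,\qquad |\vartheta(1-t)|\le|\vartheta(t)|+C\delta.$$
So $\vartheta^*\lesssim\delta$. Steps of length one in (3.1) then give $|\vartheta(t)|\lesssim R\delta/|\varphi(t)|^2$ on $[0,T]$, and hence $|\varphi_G-\varphi|\lesssim R\sqrt\delta$ there. On $[T,R]$ both characteristic functions are $O(\sqrt\delta)$.

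For the higher frequencies, take a smooth $\omega\ge1_{[1,2]}$ supported in $[\frac12,3]$. The quantity $S^{-1}\int\omega(t/S)|\varphi_G(t)|^2dt$ is the expectation of a function of $X_1-X_3$ whose total variation is finite and does not depend on $S$. It therefore differs by $O(\eta)$ from its value under $F$, which is $O(\eta)$ for $S\ge R$. It is also $O(1/S)$, by Plancherel's theorem. Applying the Cauchy–Schwarz inequality on dyadic blocks,
$$\int_{|t|>R}\frac{|\varphi_G(t)|+|\varphi(t)|}{|t|}dt\lesssim\sum_{j\ge0}\min(\eta,2^{-j})^{1/2}\lesssim\sqrt\eta\,\log(1/\eta).$$

For an interval $I\subset[-R,R]$, Parseval's identity now gives
$$|G(I)-F(I)|\lesssim\int|\varphi_G-\varphi|\min(R,|t|^{-1})\,dt\lesssim R^5\sqrt\eta=\eta^{1/2-\varepsilon}.$$
Since $F([-R,R])=1-O(\eta)$, the lemma follows. ∎

**THEOREM 2.** *Let $s\ge1$, $r\ge1$ and $n\ge3$.*

(i) *There is an $s$-honest interval $J$ such that $\sup_\mu E_{F,\mu}|J|\lesssim_Ft_s^s$ for every regular $F\in\mathcal F_s$.*

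(ii) *If $L$ is sufficiently large and $F$ is the standard normal d.f., every $s$-honest interval satisfies $\sup_\mu E_{F,\mu}|J|\gtrsim t_s^s$.*

*The constants do not depend on $r$ or $n$.*

*Proof.* Part (ii) is proved in the Appendix. For (i), put $\varepsilon=1/(16s+12)$ and take an integer $k\ge8s+9$.

Suppose first that $r\le n^{1/\varepsilon}$, and use the interval of Theorem 1. If $n<n_0$, then $t_s\gtrsim1$. If (2.12) fails, the length is $\lesssim t_s^s$. If (2.12) holds and $F$ is regular, then $|d_\ell|\lesssim_F\ell^k$. So (2.17) holds with $\beta=k-1$ and a constant depending on $F$. Moreover
$$h^{k-1}\lesssim n^{-(k-1)/2}\le(rn^{5/2})^{-1/4}\le\ell_s^s,$$
which settles this case.

Now suppose that $n<r^\varepsilon$. We may assume that $r$ is large, since otherwise $[1/L,L]$ will do. Put $h=r^{-\varepsilon}$. As $s/(4s+3)=1/4-3\varepsilon$, we have
$$\ell_s<h<1/n,\qquad r^{-1/4+2\varepsilon}\le\ell_s^s\le t_s^s.\tag{3.2}$$

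Consider the scales $\ell=2^{-j}h\in[\ell_s,h]$. If $n\ge n_0$, let $a_\ell,\hat a_\ell$ be given by Lemma 3 with $b=n^{-1/2}$. If $n<n_0$, put
$$a_\ell^2=\frac1\ell\int d_\ell^2,\qquad\hat a_\ell^2=\Big(\frac1{r\ell}\sum_i\int\psi_\ell(x-X_{i1})\psi_\ell(x-X_{i2})\,dx\Big)_+.$$
Each integral in the last sum has mean $\int d_\ell^2$ and second moment $O(1/\ell)$. In both cases, uniformly over $\mathcal F_s$,
$$D_\ell(\xi)\lesssim a_\ell,\qquad E(\hat a_\ell-a_\ell)^4\lesssim(rn^{5/2}\ell^3)^{-1}.$$
Let $A=\sum a_\ell$ and $\hat A=\sum\hat a_\ell$. By these bounds, (2.3) and (2.4),
$$|f(\xi)-f_{[h]}(\xi)|\lesssim A+\ell_s^s,\qquad E|\hat A-A|\lesssim\ell_s^s.\tag{3.3}$$

Let $\hat H$ be the empirical d.f. of the $r$ pairs $(X_{i1}-X_{i3},X_{i2}-X_{i3})$, and put
$$\mathcal C=\{G\in\mathcal F_s:\ \sup|H_G-\hat H|<r^{-1/2+\varepsilon}\}.$$
Kiefer's inequality [12] for a bivariate empirical d.f. gives $P(\sup|\hat H-H_F|\ge x/\sqrt r)\le Ce^{-x^2}$, with an absolute constant $C$. Hence $P(F\notin\mathcal C)\le C\exp(-r^{2\varepsilon})$.

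Let $J_0$ be the smallest closed interval containing $g_{[h]}(\xi_G)$ for all $G\in\mathcal C$, where $g$ and $\xi_G$ are the density and the $p$th quantile of $G$. It is measurable, since $G$ may be restricted to a countable $L^1$-dense subset of $\mathcal F_s$. If $\mathcal C$ is empty, take $J_0=\{1\}$. Enlarge $J_0$ by $C(\hat A+\ell_s^s)$ on each side. By (3.3) and Markov's inequality, the resulting interval is $s$-honest for large $C$.

Let $F$ be regular. Then $a_\ell\lesssim_F\ell^{k-1/2}$, so $A\lesssim_Fr^{-1/4}$. On the event $F\in\mathcal C$, Lemma 4 shows that each $G\in\mathcal C$ has a translate with $\sup|G-F|\lesssim_Fr^{-1/4+\varepsilon}$. For that translate,
$$|\xi_G-\xi|\lesssim_Fr^{-1/4+\varepsilon},\qquad\sup|g_{[h]}-f_{[h]}|\lesssim h^{-1}\sup|G-F|\lesssim_Fr^{-1/4+2\varepsilon}.$$
Translation does not change $g_{[h]}(\xi_G)$, and $f_{[h]}$ is Lipschitz. Hence $|J_0|\lesssim_Fr^{-1/4+2\varepsilon}$ on this event. Off the event, the final interval has length at most $L$. By (3.2) and (3.3), the expected length is $\lesssim_F\ell_s^s$. ∎

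*Note 1.* The obstruction to adaptive intervals for linear functionals is due to Low [16] and was developed by Cai and Low [2]. It is usually avoided by removing troublesome densities from the model, as in Giné and Nickl [7] and Hoffmann and Nickl [9]. Nothing is removed here. Setting the radius by a quadratic statistic is a familiar device for $L^2$ confidence balls; see Robins and van der Vaart [17]. It succeeds at a single point in (1.1) because the unknown locations damage linear statistics much more than quadratic ones.

*Note 2.* The logarithm in (1.2) is of the kind met in normal deconvolution (Carroll and Hall [4]). The weights of Lemma 1 are a binomial analogue of the deconvolution kernels of Fan and Truong [6], built from the generating function of the Krawtchouk polynomials. Lee and Kennedy [14] study minimax estimation in the related problem of a binomial mixing density.

*Note 3.* The recovery of distributions from a fixed number of replicates goes back to Kotlarski [13] and earlier work on location types. Estimators are given in [3, 5, 8, 15]. Kato, Sasaki and Ura [11] obtain confidence bands for the latent density by inverting moment conditions, and the set $\mathcal C$ is in the same spirit. Lemma 4 is a stability estimate of the type studied by Kagan and Klebanov [10]. Band-limited examples like that of Lemma A3(b) are known; see Yellott and Iverson [18]. We know of no earlier determination of the optimal length of adaptive honest intervals in this model.

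*Note 4.* Both theorems remain valid for sample sizes between $n$ and a fixed multiple of $n$. Observations may be discarded, and multiplying $n$ by a constant changes (1.2) and (1.3) only by bounded factors. Theorem 2(i) fails in general for $n=2$: the Gumbel law and its reflection give the same law of $X_1-X_2$, but have different values of $\theta$ when $p\ne1/2$.

*Note 5.* The results concern orders of magnitude. We have not evaluated the constants in the intervals, and no algorithm is offered for computing $J_0$. Among regular populations, the matching lower bound is proved only for the normal.

## APPENDIX

Let $P_F$ be the law of the residual vector $(X_1-\bar X,\dots,X_n-\bar X)$ of one sample from $F$. Write TV for total variation distance.

**LEMMA A1.** *If $F,G\in\mathcal F_s$ and $\mathrm{TV}(P_F^r,P_G^r)\le\frac12-\alpha$, then every $s$-honest $J$ satisfies*
$$\sup_\mu E_{F,\mu}|J|\ge(\tfrac12-\alpha)|\theta(F)-\theta(G)|.$$

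*Proof.* Draw the $\mu_i$ independently and uniformly from $[-R,R]$. As $R\to\infty$, the joint law of the residuals and the sample means under $F$ is within $o(1)$ in total variation of the product of $P_F^r$ and the uniform law on $[-R,R]^r$. The same holds under $G$, with $P_G^r$. So, under the $F$-mixture, $J$ contains both $\theta(F)$ and $\theta(G)$ with probability at least $1-2\alpha-(\frac12-\alpha)-o(1)$. ∎

We use two base densities $f_0$. The first is the standard normal density. The second is its convolution with the density proportional to $x^{-4}\sin^4(x/4)$; this one has Fourier transform supported in $[-1,1]$. Both are positive and of bounded variation, with bounded derivatives of all orders.

We also use two shapes $\omega$. One is $\omega(x)=\cos x$. The other, called the *wave packet*, is $\omega(x)=\int e^{itx}\nu(t)\,dt$, where $\nu$ is a smooth even probability density supported in $\{1\le|t|\le2\}$.

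Let $F_0$ be the d.f. of $f_0$, and let $\xi$ be its $p$th quantile. For small constants $c_1,c_2$, for $0<\ell\le c_1$ and for $1\le\beta<k$, put
$$\epsilon=c_2\ell^\beta,\qquad u(x)=\epsilon\,\omega\Big(\frac{x-\xi}\ell\Big),\qquad g_\pm=\frac{f_0(1\pm u)}{1\pm\int f_0u},$$
and let $G_\pm$ be the corresponding d.f.'s.

Since $\omega$ has a bounded primitive, integration by parts gives $\sup_x|\int_{-\infty}^xf_0u|\lesssim\epsilon\ell$. So the $p$th quantiles of $G_\pm$ are $\xi+O(\epsilon\ell)$. The $\beta$-Hölder norm of $u$ is $O(c_2)$. It follows that $F_0,G_\pm\in\mathcal F_\beta$ for $L\ge L_0(p,k)$, and that
$$1/\theta(G_\pm)=f_0(\xi)(1\pm\epsilon)+O(\epsilon\ell).$$
Thus, for small $c_1$,
$$\text{any two of }\theta(G_-),\ \theta(F_0),\ \theta(G_+)\text{ differ by }\gtrsim\ell^\beta.\tag{A.1}$$

**LEMMA A2.** *Let $f_0$ be normal, let $\omega$ be the wave packet, and let $\ell\le c_1n^{-1/2}$. Then, with a constant not depending on $c_1,c_2$ once these are small,*
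$$\chi^2(P_{G_+},P_{F_0})\lesssim n\epsilon^2\ell\,e^{-1/(n\ell^2)}+n^{5/2}\epsilon^4\ell^3+ne^{-1/(16\ell^2)}.$$

*Proof.* Put $T=1/\ell$. We have $u(x)=\int e^{itx}\hat u(t)\,dt$, where $\hat u$ is supported in $\{T\le|t|\le2T\}$, $\int|\hat u|=\epsilon$ and $|\hat u|\lesssim\epsilon\ell$.

Under $F_0$ the residuals $R_j$ are independent of the sample mean $Z\sim N(0,1/n)$. Their likelihood ratio is therefore $\Lambda/(1+\int f_0u)^n$, where
$$\Lambda=E_Z\prod_j\{1+u(R_j+Z)\}.$$
Since $|\int f_0u|\le e^{-T^2/2}$, it is enough to prove the stated bound for $E\Lambda^2-1$.

Write $\Lambda^2$ using two independent copies $Z,Z'$. Then $S=Z-Z'\sim N(0,2/n)$ is independent of $(Z+Z')/2\sim N(0,1/(2n))$. The density of the latter law with respect to $N(0,1/n)$ is
$$\sqrt2\,e^{-nz^2/2}=\sqrt2\,Ee^{inzY},\qquad Y\sim N(0,1/n).$$
Adding an independent $N(0,1/n)$ variable $z$ to the residuals produces i.i.d. standard normal variables whose sum is $nz$. Hence, with $Y$ independent of $S$,
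$$E\Lambda^2=\sqrt2\,E\,\Psi(Y,S)^n,\qquad\Psi(y,z)=\int e^{iyx}\{1+u(x+\tfrac z2)\}\{1+u(x-\tfrac z2)\}f_0(x)\,dx.$$

As $|\Psi|\le4$, the event $|Y|>T/2$ contributes $\lesssim4^ne^{-nT^2/8}\le e^{-T^2/16}$. For $|y|\le T/2$, each of the two terms linear in $u$ has modulus at most $\int|\hat u(t)|e^{-(y+t)^2/2}dt\le e^{-T^2/8}$. So
$$\Psi(y,z)=e^{-y^2/2}+\Psi_2(y,z)+O(e^{-T^2/8}),$$
where $\Psi_2$ is the term quadratic in $u$. Because $\omega$ is a Schwartz function, $|\Psi_2(y,z)|\lesssim\epsilon^2\ell(1+|z|/\ell)^{-2}$. In particular $n|\Psi_2|\lesssim1$ and
$$E_S|\Psi_2(y,S)|^2\lesssim\epsilon^4\ell^3\sqrt n.$$
The binomial theorem gives
$$\Psi^n=e^{-ny^2/2}+ne^{-(n-1)y^2/2}\Psi_2+O\big(n^2|\Psi_2|^2+ne^{-T^2/8}\big).$$

The first term contributes at most $\sqrt2\,Ee^{-nY^2/2}=1$. For the second,
$$|E_S\Psi_2(y,S)|\le\iint|\hat u(t)||\hat u(t')|\,e^{-(t-t')^2/(4n)}e^{-(y+t+t')^2/2}\,dt\,dt'.$$
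Where $t$ and $t'$ have opposite signs, $|t-t'|\ge2T$, and this part of the integral is $\lesssim\epsilon^2\ell e^{-T^2/n}$. Where they have the same sign, $|y+t+t'|\ge3T/2$, and this part is at most $e^{-T^2}$. Adding the contributions proves the lemma. ∎

**LEMMA A3.** *Let $\omega(x)=\cos x$.*

(a) *If $f_0$ is normal and $\ell\le c_1n^{-1/2}$, then $\mathrm{TV}(P_{G_+},P_{G_-})\le Ce^{-1/(2n\ell^2)}$ for an absolute constant $C$.*

(b) *If $f_0$ is the second base density and $\ell<1/n$, then $P_{G_+}=P_{G_-}$.*

*Proof.* For fixed $x_1,\dots,x_n$, the functions $z\mapsto\prod_j\{1\pm u(x_j+z)\}$ are nonnegative trigonometric polynomials, and they are translates of each other by half a period. They can thus be written as
$$\sum_l(\pm1)^l\sigma_le^{ilz/\ell},\qquad|\sigma_l|\le\sigma_0.$$

In case (a), take $x_j=R_j$ and average over $z\sim N(0,1/n)$. Both unnormalized likelihood ratios equal $\sigma_0\{1+O(e^{-1/(2n\ell^2)})\}$. After normalization, the ratio of the densities of $P_{G_+}$ and $P_{G_-}$ is $1+O(e^{-1/(2n\ell^2)})$.

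In case (b), $\int f_0u=0$. The density of $(X_j-X_n)_{j<n}$ at $(x_j)_{j<n}$, with $x_n=0$, is the integral of the above polynomial against $\prod_jf_0(x_j+z)$. This product has Fourier transform supported in $[-n,n]$. Only the term $l=0$ contributes, and it is the same for both signs. ∎

*Proof of Theorem 1(ii) and Theorem 2(ii).* Let $\beta\in[s,k)$; for Theorem 2 take $k=\lfloor s\rfloor+1$. In each of the following four cases, the two product laws are within $\frac12-\alpha$ in total variation when $c_1,c_2$ are small.

1. Take the normal base, the wave packet, the pair $(F_0,G_+)$ and $\ell=c_1(rn)^{-1/(2\beta+1)}$. A single observation has $\chi^2$ divergence $\lesssim\epsilon^2\ell\le c_2^2/(rn)$.

2. Take the same pair with $\ell=c_1\min\{(n\lambda_\beta)^{-1/2},\ell_\beta\}$, where $\ell_\beta$ is defined as in (1.3). Since $r\le e^{\lambda_\beta}n^{\beta-1/2}$, Lemma A2 gives
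$$r\chi^2\lesssim c_2^2+c_2^4+n^{\beta+1/2}\exp\{\lambda_\beta-n\lambda_\beta/(16c_1^2)\},$$
which is small uniformly in $r$ and $n$.

3. Take the pair $(G_+,G_-)$ of Lemma A3(a), with $\ell=c_1\{n\log(er)\}^{-1/2}$.

4. Take the pair $(G_+,G_-)$ of Lemma A3(b), with $\ell=c_1/n$.

By Lemma A1 and (A.1), in each case the expected length of an $s$-honest interval, maximized over $\mu$, is $\gtrsim\ell^\beta$ at the first member of the pair.

Cases 1 and 4 give the first and last terms of $h_\beta$. If $r\le n^{2\beta-1}$, then $\ell_\beta\ge n^{-1/2}$, and case 2 gives the middle term. If $r>n^{2\beta-1}$, then $\lambda_\beta\ge\frac13\log(er)$, and case 3 gives it. So the worst-case length over $\mathcal F_\beta$ is $\gtrsim h_\beta^\beta$.

Finally, apply cases 1 and 2 with $\beta=s$. At the normal distribution the length is
$$\gtrsim\big[(rn)^{-1/(2s+1)}+\min\{(n\lambda_s)^{-1/2},\ell_s\}\big]^s.$$
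This is $\gtrsim t_s^s$ provided that $\min(n^{-1},\ell_s)\lesssim(n\lambda_s)^{-1/2}$. The last inequality is clear when $\lambda_s\le n$. When $\lambda_s>n$,
$$\ell_s\le r^{-1/(4s+3)}\lesssim1/\lambda_s\le(n\lambda_s)^{-1/2}.$$
This proves Theorem 2(ii). Since the normal distribution belongs to $\mathcal F_\beta$, it also completes the proof of Theorem 1(ii). ∎
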